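# Learning Semi-rigid Categorial Grammars without Unification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Marciniec's theorem that semi-rigid classical categorial grammars are learnable from structures. The learner types each example separately, names each variable after the functor path of the argument it stands for, and returns the union of the results. It neither unifies types nor compares grammars. Only one of the conditions defining semi-rigidity is needed.

**Keywords** CATEGORIAL GRAMMAR, IDENTIFICATION IN THE LIMIT, SEMI-RIGID GRAMMAR

## 1 Introduction

Buszkowski (1987) and van Benthem (1987) showed how to read a categorial grammar off a set of functor-argument structures. One gives every argument a fresh variable, computes the types of the functors, and unifies the types found for each word. Buszkowski and Penn (1990) allowed several types per word by means of *optimal* unification. Kanazawa (1998) proved that the rigid grammars are learnable and that the optimal ones are not. Marciniec (2005, Theorem 30) then established the learnability of an intermediate class, the *semi-rigid* grammars, in which the number of types per word is unbounded.

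Marciniec's learner computes candidate grammars by guided optimal unification and selects one whose language is minimal. The proof draws on three earlier results:

- compactness of optimal unification for infinite sets of types (Marciniec 2004);
- Kanazawa's reconstruction of a rigid grammar from its language by a most general unifier;
- decidability of inclusion between structure languages.

The later article Marciniec (2007), according to its abstract, also proceeds by unification compactness. We know of no other proof.

There is a more elementary way to learn: extract finitely many features from each example and accumulate them. García and Vidal (1990) used it for strictly testable string languages, and Heinz (2010) formulated it in general. In a similar spirit, Béchet and Foret (2024) read types directly off dependency structures, where the primitive types come with the data. Related learners for unannotated trees include those of Fernau (2007), who guides inference by an auxiliary function on trees, and Besombes and Marion (2008), who treat another class of non-rigid categorial grammars.

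Here we show that accumulation suffices for semi-rigid grammars. We keep the top-down typing of Buszkowski and Penn and their device of mapping a hypothesis into the target by a substitution. Our Proposition 3 adapts the step in which Marciniec applies his condition (9.24). The new ingredient is to replace fresh variables by variables named after *spines*. After this change none of the three results above is needed, and the proof of the theorem uses only the definitions.

## 2 Preliminaries

The set $\mathsf{FS}(V)$ of *structures* over $V$ contains $V$ and is closed under forming $(A_1,\dots,A_n)_i$, where $n\ge 2$ and $1\le i\le n$. Such a structure has *shape* $\langle n,i\rangle$, *functor* $A_i$, and *arguments* $A_j$ for $j\ne i$. We view structures as trees, so every node other than the root is either a functor node or an argument node.

*Types* are the members of $\mathsf{Tp}=\mathsf{FS}(\mathsf{Var}\cup\{\mathsf S\})$, where $\mathsf{Var}$ is a countably infinite set of variables and $\mathsf S$ is a constant. In examples, $t\backslash u$ abbreviates $(t,u)_2$. A *substitution* replaces variables by types and fixes $\mathsf S$.

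Fix a set $V$ of words. A *grammar* is a finite relation $G\subseteq V\times\mathsf{Tp}$. We write $I_G(v)=\{t:\langle v,t\rangle\in G\}$ and $\alpha[G]=\{\langle v,\alpha(t)\rangle:\langle v,t\rangle\in G\}$. The set $\mathsf{Tp}(G)$ consists of the types assigned by $G$ and all their substructures. The set $\mathsf{Tp}_a(G)$ consists of the arguments of members of $\mathsf{Tp}(G)$.

A *typing* of $A\in\mathsf{FS}(V)$ is a labelling $\tau$ of its nodes by types such that the root has label $\mathsf S$ and, at every inner node $N=(N_1,\dots,N_n)_i$,

$$\tau(N_i)=\bigl(\tau(N_1),\dots,\tau(N_{i-1}),\ \tau(N),\ \tau(N_{i+1}),\dots,\tau(N_n)\bigr)_i. \tag{1}$$

Reading (1) from the root downwards shows that *every labelling of the argument nodes extends to exactly one typing*. Also, if $\tau$ is a typing and $\alpha$ is a substitution, then $\alpha\circ\tau$ is a typing.

A typing is a *parse in $G$* if every leaf carrying a word $v$ has its label in $I_G(v)$. The *language* $\mathsf{FL}(G)$ is the set of structures that have a parse in $G$. This is the usual recursive definition, unfolded. We use the same notation when the relation $G$ is not known to be finite.

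**Proposition 1** *If $H,G\subseteq V\times\mathsf{Tp}$ and $\alpha[H]\subseteq G$ for a substitution $\alpha$, then $\mathsf{FL}(H)\subseteq\mathsf{FL}(G)$.*

*Proof.* If $\tau$ is a parse in $H$, then $\alpha\circ\tau$ is a parse in $G$. □

A computable function $\varphi$ from finite sequences of structures to grammars *learns* a class $\mathcal G$ if the following holds (Gold 1967). For every $G\in\mathcal G$ and every enumeration $s_0,s_1,\dots$ of $\mathsf{FL}(G)$, repetitions allowed, the values $\varphi(\langle s_0,\dots,s_i\rangle)$ are eventually equal to one grammar $H$ with $\mathsf{FL}(H)=\mathsf{FL}(G)$. This is the criterion verified in Marciniec (2005). Proposition 5 covers the variant that also requires $H\in\mathcal G$.

A learner is *responsive* on $\mathcal G$ if it is defined on all data from languages of $\mathcal G$. It is *consistent* if its output generates its input, and *set-driven* if its output depends only on the set of examples. It is *prudent* for $\mathcal G$ if all its outputs belong to $\mathcal G$.

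## 3 Spines and Variables

**Definition 1** The *functor path* of a node $B$ is the sequence $B=B_0,B_1,\dots,B_m$, with $m\ge 0$, in which $B_{k+1}$ is the functor of $B_k$ and $B_m$ is a leaf. The *spine* of $B$ is the list of the shapes of $B_0,\dots,B_{m-1}$, followed by the word $v$ at $B_m$.

Thus the spine is what remains of a structure when its arguments are erased. Borrowing Marciniec's notation for types, we may write the spine of $(a,(b,(c,d)_1)_1)_2$ as $(\circ,(b,\circ)_1)_2$.

Suppose that a parse in $G$ gives the nodes $B_0,\dots,B_m$ the labels $t_0,\dots,t_m$. Then $t_m\in I_G(v)$, and by (1),

$$t_{k+1}\text{ has the same shape as }B_k\text{, and its functor is }t_k\qquad(0\le k<m). \tag{2}$$

**Proposition 2** *For any grammar $G$, only finitely many spines occur at nodes of members of $\mathsf{FL}(G)$.*

*Proof.* By (2), the spine of $B$ is determined by the entry $\langle v,t_m\rangle\in G$ and the number $m$, which is smaller than the number of nodes of $t_m$. □

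**Definition 2** Choose, computably, a separate variable $x_p$ for each spine $p$. For $A\in\mathsf{FS}(V)$, let $\tau_A$ be the typing of $A$ in which every argument node with spine $p$ has label $x_p$. The *spine form* of a set $D\subseteq\mathsf{FS}(V)$ is

$$\mathsf{SF}(D)=\{\langle v,\tau_A(\ell)\rangle : A\in D,\ \ell\text{ is a leaf of }A\text{ carrying }v\}.$$

For $A\in D$, the typing $\tau_A$ is a parse in $\mathsf{SF}(D)$. Hence

$$D\subseteq\mathsf{FL}(\mathsf{SF}(D)). \tag{3}$$

**Example 1** The structure $A=(((a,b)_2,b)_2,a)_2$ has three argument nodes. One has spine $a$ and two have spine $(\circ,b)_2$. With $y=x_a$ and $z=x_{(\circ,b)_2}$, the grammar $\mathsf{SF}(\{A\})$ is

$$a\mapsto y,\ z\backslash\mathsf S\qquad\qquad b\mapsto y\backslash z,\ z\backslash z.$$

It already generates infinitely many structures.

## 4 Semi-rigid Grammars

The next two definitions restate those of Marciniec (2005).

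**Definition 3** The *aligned pairs* of types $u,u'$ form the least set that contains $\langle u,u'\rangle$ and is closed under the following rule: from a pair of compound types of the same shape, pass to the pair of their functors.

**Definition 4** A grammar $G$ is *optimal* if no two distinct types of one word are unifiable and no type is useless, that is, every member of $\mathsf{Tp}(G)$ is a label in some parse in $G$. It is *semi-rigid* if it is optimal and, for every word $v$, all distinct $u,u'\in I_G(v)$, and every aligned pair $\langle t,t'\rangle$ of $u,u'$:

**(a)** $t$ and $t'$ are neither both $\mathsf S$ nor both variables;

**(b)** $t$ and $t'$ do not both belong to $\mathsf{Tp}_a(G)$.

Conditions (a) and (b) are Marciniec's (9.23) and (9.24). Our proof of the theorem uses only (b).

**Proposition 3** *Let $G$ satisfy (b). Any two argument nodes with the same spine, in the same or in different parses in $G$, have the same label.*

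*Proof.* The two functor paths have the same length $m$, pass through the same shapes, and end in the same word $v$. Let their labels be $t_0,\dots,t_m$ and $t'_0,\dots,t'_m$. Then $t_m,t'_m\in I_G(v)$, and by (2), $\langle t_0,t'_0\rangle$ is an aligned pair of $t_m,t'_m$.

By (2), every label in a parse belongs to $\mathsf{Tp}(G)$. By (1), the label of an argument node is an argument of the label of its functor sibling. So $t_0,t'_0\in\mathsf{Tp}_a(G)$, and (b) forces $t_m=t'_m$. Taking functors $m$ times gives $t_0=t'_0$. □

**Theorem 4** *The class of all semi-rigid grammars is learnable. In fact, the function*

$$\varphi(\langle s_0,\dots,s_i\rangle)=\mathsf{SF}(\{s_0,\dots,s_i\})$$

*learns the class of all grammars satisfying (b), and it is responsive, set-driven and consistent.*

*Proof.* By construction $\varphi$ is total, computable and set-driven. It is consistent by (3). Let $G$ satisfy (b), and put $L=\mathsf{FL}(G)$ and $H=\mathsf{SF}(L)$.

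*$H$ generates $L$.* Let $P$ be the set of spines of argument nodes in members of $L$. For $p\in P$, let $\sigma(x_p)$ be the label that parses in $G$ give to argument nodes with spine $p$. This is well defined by Proposition 3. Let $\sigma$ fix all other variables.

Take $A\in L$ and a parse $\pi$ of $A$ in $G$. The typings $\sigma\circ\tau_A$ and $\pi$ agree on the argument nodes, so they are equal. Comparing them at the leaves, for all $A\in L$, we obtain

$$\sigma[H]\subseteq G. \tag{4}$$

By (3) and Proposition 1, $L\subseteq\mathsf{FL}(H)\subseteq\mathsf{FL}(G)=L$.

*$H$ is finite.* Let $\langle v,t\rangle\in H$. By (4), $\langle v,\sigma(t)\rangle$ is one of the finitely many entries of $G$, and $t$ has at most as many nodes as $\sigma(t)$. The atoms of $t$ lie in $\{\mathsf S\}\cup\{x_p:p\in P\}$, which is finite by Proposition 2. This leaves finitely many possibilities for $\langle v,t\rangle$.

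*$\varphi$ converges to $H$.* If $s_0,s_1,\dots$ enumerates $L$, the sets $\mathsf{SF}(\{s_0,\dots,s_i\})$ form an increasing chain whose union is the finite set $H$. They therefore equal $H$ from some point on. □

**Example 2** Consider the following semi-rigid grammar from Marciniec (2005):

$$a\mapsto x,\ x\backslash\mathsf S\qquad\qquad b\mapsto x\backslash x,\ x\backslash(x\backslash\mathsf S).$$

With $y,z$ as in Example 1, $\varphi$ converges on its language to

$$\begin{aligned}
a&\mapsto y,\ y\backslash\mathsf S,\ z\backslash\mathsf S\\
b&\mapsto y\backslash z,\ z\backslash z,\ y\backslash(y\backslash\mathsf S),\ y\backslash(z\backslash\mathsf S),\ z\backslash(y\backslash\mathsf S),\ z\backslash(z\backslash\mathsf S).
\end{aligned}$$

The substitution in (4) sends both $y$ and $z$ to $x$.

The limit may thus be larger than the target, in general exponentially so, and it need not be semi-rigid. Like Marciniec's learner, $\varphi$ is not prudent for the class. Theorem 4 does not require prudence, but it can be obtained by the standard change of hypothesis space through enumeration (cf. Gold 1967, Lange and Zeugmann 1993).

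**Proposition 5** *The semi-rigid grammars have a prudent learner that is responsive and consistent on the class. In particular, its limit is a semi-rigid grammar for the target language.*

*Proof.* Conditions (a) and (b) are decidable, and so is unifiability of two terms (Robinson 1965). The absence of useless types is witnessed by finitely many parses. Hence the semi-rigid grammars have a computable enumeration $G_0,G_1,\dots$. Membership in $\mathsf{FL}(G)$ is decidable, because all labels of a parse lie in the finite set $\mathsf{Tp}(G)$. Fix also a computable enumeration $A_0,A_1,\dots$ of all structures.

On input $\langle s_0,\dots,s_i\rangle$, call $k$ *admissible* if $\{s_0,\dots,s_i\}\subseteq\mathsf{FL}(G_k)$. Output $G_k$ for the least admissible $k\le i$ such that $\mathsf{FL}(G_k)$ and $\mathsf{FL}(\varphi(\langle s_0,\dots,s_i\rangle))$ agree on $A_0,\dots,A_i$. If there is none, use the least admissible $k$, which exists whenever the data come from a semi-rigid grammar. This learner is prudent, responsive and consistent.

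Let $L$ be the target language, and let $r$ be least with $\mathsf{FL}(G_r)=L$. For all large $i$, the output of $\varphi$ generates $L$ by Theorem 4, we have $r\le i$, and each $\mathsf{FL}(G_k)$ with $k<r$ disagrees with $L$ on one of $A_0,\dots,A_i$. From then on the output is $G_r$. □

## References

Béchet, Denis and Annie Foret. 2024. Incremental learning of iterated dependencies. *Machine Learning*.

Besombes, Jérôme and Jean-Yves Marion. 2008. Learning discrete categorial grammars from structures. *RAIRO Theoretical Informatics and Applications* 42(1):165–182.

Buszkowski, Wojciech. 1987. Discovery procedures for categorial grammars. In E. Klein and J. van Benthem, eds., *Categories, Polymorphism and Unification*. Amsterdam: Universiteit van Amsterdam.

Buszkowski, Wojciech and Gerald Penn. 1990. Categorial grammars determined from linguistic data by unification. *Studia Logica* 49(4):431–454.

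Fernau, Henning. 2007. Learning tree languages from text. *RAIRO Theoretical Informatics and Applications* 41(4):351–374.

García, Pedro and Enrique Vidal. 1990. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 12(9):920–925.

Gold, E. Mark. 1967. Language identification in the limit. *Information and Control* 10:447–474.

Heinz, Jeffrey. 2010. String extension learning. In *Proceedings of the 48th Annual Meeting of the Association for Computational Linguistics*, pages 897–906.

Kanazawa, Makoto. 1998. *Learnable Classes of Categorial Grammars*. Stanford: CSLI Publications.

Lange, Steffen and Thomas Zeugmann. 1993. Language learning in dependence on the space of hypotheses. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 127–136.

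Marciniec, Jacek. 2004. Optimal unification of infinite sets of types. *Fundamenta Informaticae* 62(3–4):395–407.

Marciniec, Jacek. 2005. Learnability of some classes of optimal categorial grammars. In J. Rogers, ed., *Proceedings of FG-MoL 2005*, chapter 9.

Marciniec, Jacek. 2007. [Article on unification compactness and the learnability of rigid and semi-rigid languages.] *Fundamenta Informaticae* 81(4):473–484.

Robinson, J. Alan. 1965. A machine-oriented logic based on the resolution principle. *Journal of the ACM* 12(1):23–41.

van Benthem, Johan. 1987. Categorial equations. In E. Klein and J. van Benthem, eds., *Categories, Polymorphism and Unification*. Amsterdam: Universiteit van Amsterdam.
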